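\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\qin}{\mathsf{in}}
\newcommand{\qout}{\mathsf{out}}
\newcommand{\qloop}{\mathsf{loop}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[Stationary aggregation without richness]{Stationary aggregation of beliefs without richness:\\ universality and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An aggregation rule satisfies the weighted averaging axiom if its output on the union of two disjoint sets of signals lies between its outputs on the two sets. Hamze Bajgiran and Owhadi showed that the strict form of this axiom forces a weighted mean, with exponential discounting when signals are dated and the rule is stationary. They assume that the outputs are not collinear. This richness condition fails whenever the output is one number, such as the probability of an event.

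We show that, for real-valued stationary rules on one fixed finite set of signals, finitely many observations can encode arbitrary computation. Record the sign of the output as one fixed group of signals is moved $n=0,1,2,\dots$ periods away from another. The sets of sign sequences left possible by a finite data set are exactly the effectively closed sets. Consequently, it is undecidable whether finite data are consistent with stationarity and weighted averaging, strict or not. Moreover, some finite data sets are consistent with these axioms although no computable rule satisfying them fits the data. For undated signals and real outputs, consistency is NEXP-complete. By contrast, for non-collinear data and the strict axiom, consistency is decidable with dates and decidable in polynomial time without them.
\end{abstract}

\maketitle

\section{Introduction}

This paper studies how far the representation theorems of Hamze Bajgiran and Owhadi (2021) can be extended to rules whose output is a single number. In their framework, a rule assigns an output to every nonempty finite set of signals. The weighted averaging axiom places the output of a disjoint union on the segment between the outputs of its two parts. If the weights in the axiom are strictly positive and the rule is \emph{rich}, meaning that its range is not contained in a line, then the rule is a weighted mean. If signals also carry dates and only relative dates matter, the weights are discounted exponentially.

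Richness excludes forecasts of a binary event, scalar predictions, and normalized preferences over lotteries on three prospects. Small examples show that the weighted mean formula fails in these cases. They leave open whether a more flexible formula, covering medians and other implicit means for instance, could replace it. A useful replacement would tell us which observations are compatible with the axioms and how to extrapolate from them. The formulas of the rich case do both. We show that, for dated signals, no effective description can do either.

Our main result can be summarized as follows.

\emph{On one fixed finite set of dated signals, finitely many observations of a real-valued stationary weighted averaging rule can impose any computably enumerable list of prohibitions on the signs of a fixed sequence of outputs, and impose no other restriction on those signs.}

The result holds for both the strict and the non-strict axiom. It is also exact, since finite data can impose no restriction of a more complicated kind.

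We draw two consequences for belief formation. First, no algorithm decides whether finitely many forecasts of a binary event are consistent with weighted averaging and stationarity. Second, there is a finite list of forecasts, each close to $0$ or $1$, that is consistent with these axioms, while every computable rule satisfying them misses one of the forecasts by nearly $1/2$ or more.

The same method applies without dates, where testing real-valued data is NEXP-complete. By duality, so is testing the extended Pareto axiom with three prospects. This lower bound needs no unproved complexity assumption.

Section \ref{sec:model} gives the definitions and treats the rich case. Section \ref{sec:belief} states the main result, and Section \ref{sec:static} treats undated signals. Section \ref{sec:lit} discusses earlier work. The proofs are in the Appendix.

\section{Aggregation Rules and Finite Data}\label{sec:model}

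Let $X$ be a finite set of signals, and let $X^*$ be the set of its nonempty subsets, called coalitions. Write $\sqcup$ for disjoint union and $\N=\{0,1,\dots\}$. For $a,b\in\R^d$, let $[a,b]$ be the closed segment between $a$ and $b$, and let
\[
\langle a,b\rangle=\{\lambda a+(1-\lambda)b:\ 0<\lambda<1\}.
\]
In particular, $\langle a,a\rangle=\{a\}$.

\begin{definition}
A rule $f:X^*\to\R^d$ satisfies \textbf{\emph{weighted averaging}} if $f(A\sqcup B)\in[f(A),f(B)]$ for all disjoint $A,B\in X^*$. It satisfies \textbf{\emph{strict weighted averaging}} if always $f(A\sqcup B)\in\langle f(A),f(B)\rangle$.
\end{definition}

\begin{definition}
A \textbf{\emph{timed coalition}} is a coalition $A$ with a function $T:A\to\Z$. Two timed coalitions are disjoint if they have no signal in common, and the two axioms are then defined as above. A rule on timed coalitions is \textbf{\emph{stationary}} if $f(A,T+c)=f(A,T)$ for all $c\in\Z$.
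\end{definition}

This is the model of Hamze Bajgiran and Owhadi (2021, Section 4.2). They use nonnegative times, which makes no difference for stationary rules. A signal occurs at most once in a coalition. We often omit $T$ from the notation.

\begin{definition}
A \textbf{\emph{data set}} $D$ is a finite list of observations $(A,y)$, where $A$ is a coalition and $y\in\mathbb Q^d$. In a \textbf{\emph{timed data set}} the coalitions are timed. A rule \textbf{\emph{fits}} $D$ if $f(A)=y$ for each observation. The data are \textbf{\emph{consistent}} with an axiom if some rule satisfying it fits them. For timed data we also require the rule to be stationary.

When $d=1$, a rule \textbf{\emph{has the signs of}} $D$ if $y f(A)>0$ for each observation.
\end{definition}

A rule is \emph{computable} if an algorithm approximates its value on any given coalition to any given precision.

Theorem 1 and Proposition 1 of Hamze Bajgiran and Owhadi (2021) state that a rich rule satisfying strict weighted averaging has the form
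\begin{equation}\label{eq:rep}
f(A)=\frac{\sum_{x\in A}w(x)f(x)}{\sum_{x\in A}w(x)}
\qquad\text{or}\qquad
f(A,T)=\frac{\sum_{x\in A}q^{T(x)}w(x)f(x)}{\sum_{x\in A}q^{T(x)}w(x)}
\end{equation}
in the untimed and the stationary case respectively, with $w>0$ and $q>0$. These formulas settle the testing problem for rich data.

\begin{proposition}\label{prop:rich}
Consider data sets whose observed values are not collinear.
\begin{enumerate}
\item For untimed data, consistency with strict weighted averaging is decidable in polynomial time.
\item For timed data it is decidable, and every consistent data set is fitted by a computable stationary rule satisfying that axiom.
\end{enumerate}
\end{proposition}

From now on rules are real-valued unless stated otherwise. The next example shows the mechanism behind our lower bounds.

\begin{example}
Let $f$ satisfy weighted averaging, and suppose we observe $f(\{\tau,u\})=-1$ and $f(\{\tau,v\})=1$. If $R$ contains none of $\tau,u,v$, then
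\[
(R\cup\{u\})\sqcup\{\tau,v\}=(R\cup\{v\})\sqcup\{\tau,u\}.
\]
Hence $f(R\cup\{u\})>0$ implies $f(R\cup\{v\})>0$. The two observations act as an instruction to replace $u$ by $v$. The argument does not apply when $\tau\in R$, so the instruction is conditional. With dates and stationarity, it can be reused at every date.
\end{example}

The main difficulty lies in the converse direction. Once such instructions have been written down, we must construct a rule on \emph{all} coalitions to show that the axioms impose no unintended restriction.

\section{Belief Formation}\label{sec:belief}

For real-valued rules, both axioms depend only on the order of the outputs. A strictly increasing map $\R\to(0,1)$ therefore turns any rule satisfying one of them into a belief formation process on two states that satisfies it too.

\subsection{Set up}

Let $\sigma_f(A)=1$ if $f(A)>0$, and $\sigma_f(A)=-1$ otherwise. Write $A^{(n)}$ for the coalition $A$ with all its signals at time $n$.

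\begin{definition}
Given disjoint $B,C\in X^*$, the \textbf{\emph{delay pattern}} of a stationary rule $f$ is the sequence
\[
\pi(f)=\big(\sigma_f(B^{(0)}\sqcup C^{(n)})\big)_{n\in\N}\in\{-1,1\}^{\N}.
\]
\end{definition}

For a real-valued discounted mean as in \eqref{eq:rep}, the delay pattern changes sign at most once.

\begin{definition}
A set $\mathcal E\subseteq\{-1,1\}^{\N}$ is \textbf{\emph{effectively closed}} if some program enumerates a list of finite strings such that $\mathcal E$ consists of the sequences having no prefix in the list. We write $\mathcal E_m$ for the set defined by the $m$th program.
\end{definition}

\subsection{Main result}

\begin{theorem}\label{thm:main}
There exist a finite set $X$, disjoint $B,C\in X^*$, a timed data set $D$, and a computable sequence of observations $(o_m)_{m\in\N}$, with all observed values in $\{\pm1,\pm2\}$, such that the following holds for every $m$, where $D_m=D\cup\{o_m\}$.
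\begin{enumerate}
\item If a stationary rule $f$ satisfies weighted averaging and has the signs of $D_m$, then $\pi(f)\in\mathcal E_m$.
\item Every element of $\mathcal E_m$ is the delay pattern of a stationary rule that satisfies strict weighted averaging and fits $D_m$.
\end{enumerate}
\end{theorem}

No larger class of sets can occur.

\begin{corollary}\label{cor:exact}
Fix either axiom. For $\mathcal E\subseteq\{-1,1\}^{\N}$, the following are equivalent:
\begin{enumerate}
\item For some $X,B,C$ and some real-valued timed data set, $\mathcal E$ is the set of delay patterns of the stationary rules that satisfy the axiom and fit the data.
\item $\mathcal E$ is effectively closed.
\end{enumerate}
\end{corollary}

\subsection{Testing and extrapolation}

Both conclusions of Proposition \ref{prop:rich}(2) fail without richness.

\begin{corollary}\label{cor:undec}
For either axiom, consistency of real-valued timed data is undecidable. More precisely, it is $\Pi^0_1$-complete, that is, many-one equivalent to the complement of the halting problem. This holds with $X$ and all but one of the observations fixed.
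\end{corollary}

\begin{corollary}\label{cor:noncomp}
For every $\varepsilon\in(0,1/2)$ there is a timed data set with values in $(0,\varepsilon)\cup(1-\varepsilon,1)$ such that:
\begin{enumerate}
\item It is fitted by a stationary rule with values in $(0,1)$ that satisfies strict weighted averaging.
\item Every computable stationary rule that satisfies weighted averaging misses some observation by more than $1/2-\varepsilon$.
\end{enumerate}
\end{corollary}

The constant $1/2$ is optimal, because the constant forecast $1/2$ satisfies the axioms.

\begin{remark}
For the non-strict axiom, richness alone does not restore decidability. Place the values of $D_m$ on the horizontal axis of $\R^2$, and add a signal $x_0$ with observed output $(0,1)$. The new data are not collinear. A rule fitting $D_m$ extends to them by assigning $(0,1)$ to every coalition containing $x_0$. Conversely, the first coordinate of a rule fitting the new data fits $D_m$.
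\end{remark}

The set $X$ and some observed coalitions in Theorem \ref{thm:main} are large. We make no claim about small numbers of signals or about data on pairs only.

\section{Undated Signals and Extended Pareto Rules}\label{sec:static}

Without dates there are finitely many coalitions, so consistency is decidable. We now regard $X$ as part of the input. NEXP is the class of problems solvable in nondeterministic time $2^{\operatorname{poly}(n)}$.

\begin{theorem}\label{thm:static}
For either axiom, consistency of real-valued untimed data is NEXP-complete. This holds even if the data include the output of every single signal.
\end{theorem}

Since $\mathrm{NP}\ne\mathrm{NEXP}$ (Cook, 1973), the problem is not in NP. It is not in coNP either, because that would give $\mathrm{NP}\subseteq\mathrm{NEXP}\subseteq\mathrm{coNP}$, and then all three classes would coincide. In the rich case, the weights in \eqref{eq:rep} are a short certificate of consistency. In the scalar case, no representation theorem can always supply a certificate of polynomial size that is checkable in polynomial time.

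Now let $X$ be a set of agents, and let each coalition have an expected utility preference over lotteries on the prospects $0,1,2$. The \emph{extended Pareto} axiom requires a disjoint union to share each weak preference of its two parts, strictly if one part's preference is strict. Suppose every agent strictly prefers prospect $1$ to prospect $0$. Under the axiom every coalition does too, so its utility can be normalized to $(0,1,f(A))$. The axiom is then equivalent to strict weighted averaging of $f$ (Hamze Bajgiran and Owhadi, 2021, Corollary 7). Theorem \ref{thm:static} therefore gives the following.

\begin{corollary}
Suppose utilities of the form $(0,1,y)$, with $y$ rational, are given for all agents and for some coalitions. Deciding whether they extend to an extended Pareto group aggregation rule is NEXP-complete.
\end{corollary}

\section{Related Literature}\label{sec:lit}

The closest work is Hamze Bajgiran and Owhadi (2021), from which we take the model, the axioms and the formulas \eqref{eq:rep}. Their Example 3 is a strictly averaging rule on three collinear signals that is not a weighted mean. They also discuss a two-state example of Shmaya and Yariv (2007), in which an averaging condition does not imply Bayesian updating. These examples exclude one representation. Corollary \ref{cor:undec} excludes every characterization that yields an algorithmic test for timed data. We know of no earlier undecidability result for these axioms.

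Billot, Gilboa, Samet and Schmeidler (2005) obtain a weighted mean for databases in which cases may be repeated, also assuming non-collinearity. Our constructions depend on the absence of repetition. With repetition and without dates, fitting signs is a linear program. Indeed, either a linear functional has the observed signs, and dividing it by the size of the database gives a rule, or Gordan's theorem gives a database that is a sum of positive observations and also a sum of negative ones.

Demuynck (2010) proves NP-completeness for tests of several choice models. Gradwohl and Shmaya (2013) propose that violations of a theory should have short proofs, a requirement that scalar weighted averaging fails by Theorem \ref{thm:static}. Boixel and de Haan (2021) prove intractability results for justifying voting outcomes from axioms supplied in the input. Here the axioms are fixed. Corollary \ref{cor:noncomp} is analogous to the tile sets of Hanf (1974) and Myers (1974), which tile the plane only noncomputably.

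Several devices in the proofs are classical. Comparing different decompositions of one collection, and breaking the ties of a linear score, appear in Kraft, Pratt and Seidenberg (1959) and in the theory of trades of Taylor and Zwicker (1992). Representing a vertex by its incident edges is the usual reduction to set packing (Karp, 1972). Introducing a variable for each subformula is due to Tseitin (1968). Encoding registers in one integer follows Minsky (1967) and Conway (1972), and ignoring the direction of a deterministic computation follows Post (1947).

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Billot, A., I. Gilboa, D. Samet and D. Schmeidler (2005). Probabilities as similarity-weighted frequencies. \emph{Econometrica} 73, 1125--1136.
\item Boixel, A. and R. de Haan (2021). On the complexity of finding justifications for collective decisions. \emph{Proceedings of AAAI}.
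\item Chen, F.-H., S.-C. Huang, Y.-C. Lu and T. Tan (2022). Reducing NEXP-complete problems to DQBF. \emph{Proceedings of FMCAD}. arXiv:2208.06014.
\item Conway, J. H. (1972). Unpredictable iterations. \emph{Proceedings of the Number Theory Conference}, Boulder, 49--52.
\item Cook, S. A. (1973). A hierarchy for nondeterministic time complexity. \emph{J. Comput. System Sci.} 7, 343--353.
\item Demuynck, T. (2010). The computational complexity of boundedly rational choice behavior. KU Leuven, Discussion Paper 10.23.
\item Gradwohl, R. and E. Shmaya (2013). Tractable falsifiability. Northwestern University, CMS-EMS Discussion Paper 1564.
\item Hamze Bajgiran, H. and H. Owhadi (2021). Aggregation of models, choices, beliefs, and preferences. arXiv:2111.11630.
\item Hanf, W. (1974). Nonrecursive tilings of the plane I. \emph{J. Symbolic Logic} 39, 283--285.
\item Karp, R. M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 85--103.
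\item Kleene, S. C. (1952). \emph{Introduction to Metamathematics}. North-Holland.
\item Kraft, C. H., J. W. Pratt and A. Seidenberg (1959). Intuitive probability on finite sets. \emph{Ann. Math. Statist.} 30, 408--419.
\item Minsky, M. (1967). \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.
\item Myers, D. (1974). Nonrecursive tilings of the plane II. \emph{J. Symbolic Logic} 39, 286--294.
\item Peterson, G. L. and J. H. Reif (1979). Multiple-person alternation. \emph{Proceedings of FOCS}, 348--363.
\item Post, E. L. (1947). Recursive unsolvability of a problem of Thue. \emph{J. Symbolic Logic} 12, 1--11.
\item Shmaya, E. and L. Yariv (2007). Foundations for Bayesian updating. Working paper, Caltech.
\item Tarski, A. (1951). \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press.
\item Taylor, A. and W. Zwicker (1992). A characterization of weighted voting. \emph{Proc. Amer. Math. Soc.} 115, 1089--1094.
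\item Tseitin, G. S. (1968). On the complexity of derivation in propositional calculus. In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}.
\end{list}}

\section{Appendix}

\subsection{Four lemmas}

In this subsection, a family consists of nonempty timed subsets of a finite set and is closed under time shifts. All functions on families are stationary. Erasing the times gives the untimed statements, with the same proofs.

A \emph{split} in a family $\mathcal F$ is a decomposition $A=A_1\sqcup A_2$ with all three sets in $\mathcal F$. A function $h:\mathcal F\to\R$ is \emph{strict} if $h(A)\in\langle h(A_1),h(A_2)\rangle$ for every split. A function $\ell:\mathcal F\to\Z^r$ is \emph{additive} if $\ell(A)=\ell(A_1)+\ell(A_2)$ for every split. An additive function need not be a sum over the elements of $A$.

\begin{lemma}\label{lem:tie}
Let $\ell:\mathcal F\to\Z^r$ be additive. Every strict function $h$ on $\{\ell=0\}$ with $|h|\le M$ extends to a strict function on $\mathcal F$ bounded by $M+r$. The new values depend only on $\ell$ and $M$.
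\end{lemma}

\begin{proof}
Treating one coordinate at a time, we may assume $r=1$. Put $a(A)=\ell(A)/|A|$, and for $a(A)\ne0$ define
\begin{equation}\label{eq:ext}
h(A)=M\operatorname{sgn}a(A)+\frac{a(A)}{1+|a(A)|}.
\end{equation}
Then $a(A)<a(A')$ implies $h(A)<h(A')$ throughout $\mathcal F$. For a split we have $a(A)\in\langle a(A_1),a(A_2)\rangle$. If $a(A_1)\ne a(A_2)$, it follows that $h(A)$ is strictly between $h(A_1)$ and $h(A_2)$. If $a(A_1)=a(A_2)\ne0$, the three values of $h$ are equal. Otherwise the split lies in $\{\ell=0\}$.
\end{proof}

The next lemma lets us forbid chosen pairs from occurring together. Let $G=(V,E)$ be a finite simple graph, and take $X=V\sqcup E$ as the set of signals. For a timed independent set $S\subseteq V$, let $\widehat S$ consist of $S$ and all edges meeting $S$. Each such edge gets the time of its unique endpoint in $S$.

\begin{lemma}\label{lem:conflict}
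For independent sets, $S=S_1\sqcup S_2$ if and only if $\widehat S=\widehat S_1\sqcup\widehat S_2$. Every bounded strict function on the independent sets has the form $S\mapsto f(\widehat S)$ for a rule $f$ on $X$ satisfying strict weighted averaging.
\end{lemma}

\begin{proof}
The first claim holds because $\widehat S\cap V=S$ and no edge has both endpoints in $S$. For an edge $e=uv$ and a timed coalition $(A,T)$, put
\[
\ell_e=1_A(e)-1_A(u)-1_A(v),\qquad \ell'_e=T(e)-T(u)-T(v),
\]
where $T=0$ outside $A$. Both expressions add over disjoint unions. The function $\ell=(\ell_e)_e$ is stationary. It vanishes exactly when $A\cap V$ is independent and $A\cap E$ is the set of edges meeting it. On this family $\ell'=(\ell'_e)_e$ is stationary, and it vanishes exactly on the sets $\widehat S$. Apply Lemma \ref{lem:tie} to $\ell'$ and then to $\ell$.
\end{proof}

From now on we identify $S$ with $\widehat S$, and we say that adjacent vertices \emph{conflict}.

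\begin{definition}
A \textbf{\emph{board}} consists of a finite set $K$ of \emph{slots} and a finite conflict graph whose vertices are divided into \emph{pieces} and \emph{switches}. Each piece covers a nonempty set of slots. Each switch $\tau$ comes with a nonempty set $K_\tau\subsetneq K$ and two disjoint sets of pieces $U_\tau^-,U_\tau^+$. We require:
\begin{enumerate}
\item Each of $U_\tau^-$ and $U_\tau^+$ covers every slot of $K_\tau$ once and covers no other slot. At least one of them is a single piece.
\item The set $\{\tau\}\cup U_\tau^-\cup U_\tau^+$ is independent.
\item The switch $\tau$ conflicts with all other switches, and with every piece outside $U_\tau^-\cup U_\tau^+$ that covers a slot of $K_\tau$.
\end{enumerate}
A \textbf{\emph{link}} between $U$ and $U'$ is a pair of switches, one with $(U^-,U^+)=(U,U')$ and one with $(U^-,U^+)=(U',U)$, that conflict with the same pieces.
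\end{definition}

For an independent set $S$, let $c_k(S)$ be the number of its pieces covering slot $k$, minus the number of its switches $\tau$ with $k\in K_\tau$. Call $S$ \emph{balanced} if $c_k(S)$ is the same for all $k$, and call this number its \emph{degree}. A \emph{word} is a balanced set of degree one with no switch.

\begin{lemma}\label{lem:board}
Every balanced set is of one of the following kinds. Splits are taken in the family of balanced sets.
\begin{enumerate}
\item A word. It has no split.
\item A \emph{probe} $P_\tau^\pm=\{\tau\}\cup U_\tau^\pm$. It has no split.
\item A \emph{move} $\{\tau\}\cup U_\tau^-\cup U_\tau^+\cup R$, where $R$ covers each slot outside $K_\tau$ once and covers no other slot. With $W^\pm=R\cup U_\tau^\pm$, its splits are exactly
\begin{equation}\label{eq:move}
W^-\sqcup P_\tau^+=W^+\sqcup P_\tau^-.
\end{equation}
\item A set with no switch and of degree at least two.
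\end{enumerate}
Every bounded strict function on the balanced sets extends to a rule satisfying strict weighted averaging.
\end{lemma}

\begin{proof}
A balanced set with no switch has positive degree. Suppose $S$ contains a switch $\tau$, which is necessarily unique. A slot outside $K_\tau$ shows that the degree is nonnegative. Slots in $K_\tau$ can be covered only by pieces of $U_\tau^-\cup U_\tau^+$, so the degree is at most one.

In degree one, all these pieces are present and $S$ is a move. In degree zero, the pieces of $S$ belong to $U_\tau^-\cup U_\tau^+$ and cover $K_\tau$ once. One of the two sets is a single piece, so they cannot be mixed, and $S$ is a probe.

Degrees add in a split, and at least one part has no switch. This gives the stated splits. For the last claim, apply Lemma \ref{lem:tie} to the differences $c_k-c_{k'}$ on the independent sets, and then apply Lemma \ref{lem:conflict}.
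\end{proof}

We write a $2\times2$ array as $(s_{11},s_{22}\mid s_{12},s_{21})$. An array of signs \emph{alternates} if $s_{11}=s_{22}=-s_{12}=-s_{21}$.

\begin{lemma}\label{lem:num}
\begin{enumerate}
\item If $f$ satisfies weighted averaging and $A_{11}\sqcup A_{22}=A_{12}\sqcup A_{21}$, then the array $(\sigma_f(A_{ij}))$ does not alternate. In particular, if $\sigma_f(P_\tau^\pm)=\pm1$ in \eqref{eq:move}, then $\sigma_f(W^-)\le\sigma_f(W^+)$.
\item If $u$ and $v$ have the same sign $s$ and $|u|,|v|\ge2$, then $\frac32s\in\langle u,1\rangle\cap\langle v,-1\rangle$.
\item Suppose $(s_{ij})$ does not alternate. Put $\tilde s_{ij}=2s_{ij}$ if $s_{ij}=s_{3-i,3-j}$, and $\tilde s_{ij}=3s_{ij}$ otherwise. Then $\langle\tilde s_{11},\tilde s_{22}\rangle\cap\langle\tilde s_{12},\tilde s_{21}\rangle$ contains $2$ or $-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If two disjoint sets have the same value of $\sigma_f$, their union has that value too. This gives (1). Claim (2) is immediate. In (3), each of the two sets is $\{2\}$, $\{-2\}$ or $(-3,3)$. The pair $\{2\},\{-2\}$ occurs only for an alternating array.
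\end{proof}

Non-alternation can express Boolean operations. Read $1$ as true, and let $\top=1$ and $\bot=-1$. Non-alternation of $(a,b\mid c,\bot)$ means $a\wedge b\Rightarrow c$. Non-alternation of $(a,\top\mid b,c)$ means $a\Rightarrow b\vee c$. Hence each condition on the left below holds exactly when none of the arrays on its right alternates:
\begin{equation}\label{eq:gates}
\begin{aligned}
c=a\wedge b:&\quad (a,b\mid c,\bot),\ (c,c\mid a,\bot),\ (c,c\mid b,\bot);\\
c=\neg a:&\quad (a,c\mid\bot,\bot),\ (\top,\top\mid a,c);\\
c=1:&\quad (\top,\top\mid c,\bot).
\end{aligned}
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

Steps 1 and 2 express the sets $\mathcal E_m$ through a finite system with three counters. Step 3 turns this system into a board and defines the data. Step 4 proves part (1). Steps 5 and 6 prove part (2).

\step{Step 1: A computable list of arrays.}
Consider all formulas built with $\neg$ and $\wedge$ from the atoms $\top,\bot,x_n,y_m$, where $n,m\in\N$. Identify them computably with the elements of $\N$, in such a way that $x_n$ is $2n$.

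For each compound formula, list the arrays \eqref{eq:gates} that relate it to its immediate subformulas. Whenever program $m$ enumerates a string $w$, also list the array asserting $\neg(y_m\wedge\chi_w)$. Here $\chi_w$ is a formula saying that $(x_0,x_1,\dots)$ begins with $w$. The list is infinite and computably enumerable. We may therefore write its $n$th array as $(\psi_{ij}(n))$, where the four functions $\psi_{ij}:\N\to\N$ are total and computable.

Call $a:\N\to\{\pm1\}$ \emph{admissible} if no array $(a(\psi_{ij}(n)))$ alternates. Then
\begin{equation}\label{eq:class}
\mathcal E_m=\big\{(a(2n))_{n\in\N}:\ a\text{ admissible},\ a(\top)=a(y_m)=1,\ a(\bot)=-1\big\}.
\end{equation}
The inclusion $\supseteq$ follows from \eqref{eq:gates}. For $\subseteq$, assign the given sequence to the $x_n$, make $y_m$ true and every other $y_{m'}$ false, and evaluate all formulas.

\step{Step 2: A counter system.}
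A \emph{counter system} has finitely many states and edges, and four distinct \emph{array states} $q_{ij}$, $i,j\in\{1,2\}$. A \emph{configuration} is a pair $(q,z)$, where $q$ is a state and $z\in\Z^3$. An edge from $q$ to $q'$ is of one of two types:
\begin{itemize}
\item An \emph{addition} of $\delta\in\Z^3$ joins $(q,z)$ to $(q',z+\delta)$ for all $z$.
\item A \emph{test} of counter $i$ joins $(q,z)$ to $(q',z)$ for all $z$ with $z_i=0$.
\end{itemize}
This defines an undirected graph on the configurations. A \emph{solution} is a sign function $g$ that is constant on its components and for which no array $(g(q_{ij},z))$ alternates.

\medskip
\noindent\emph{Claim.} There is a counter system with non-array states $\qin$ and $\qout$ such that:
\begin{enumerate}
\item[(a)] The functions $a(v)=g(\qout,(2^v,0,0))$ obtained from solutions $g$ are exactly the admissible functions.
\item[(b)] Every solution satisfies $g(\qin,(0,0,n))=a(2n)$ for $n\in\N$.
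\item[(c)] No edge is a loop or joins two array states.
\end{enumerate}

We first show that we may use \emph{affine edges}. Given integers $\alpha,\gamma\ge1$ and $\beta,\eta,\epsilon$, such an edge joins
\[
(q,(\alpha k+\beta,0,n))\quad\text{to}\quad(q',(\gamma k+\eta,0,n+\epsilon))\qquad(k,n\in\Z).
\]
To implement it, add a path $q,r_1,r_2,r_3,r_4,q'$ through four new states. Its five edges, in order, test counter 2, add $(-\beta,0,0)$, test counter 1, add $(\eta,0,\epsilon)$, and test counter 2. Put a loop adding $(-\alpha,1,0)$ at $r_2$ and a loop adding $(\gamma,-1,0)$ at $r_3$. The loops can be traversed in both directions, so all the desired pairs are connected.

Conversely, define $k$ at $r_1,r_2,r_3,r_4$ respectively as
\[
z_2+\frac{z_1-\beta}{\alpha},\qquad z_2+\frac{z_1}{\alpha},\qquad z_2+\frac{z_1}{\gamma},\qquad z_2+\frac{z_1-\eta}{\gamma}.
\]
Define $n=z_3$, except that $n=z_3-\epsilon$ at $r_4$. Edges among the new states preserve $(k,n)$. This pair determines the configuration at either end of the path, and the middle test can be crossed only if $k$ is an integer. Thus no other connections are created.

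Next we use register machines (Minsky, 1967). Each non-halting state of such a machine has one instruction. It either increments a register, or branches on whether a register is positive and decrements it if so. These machines compute all computable functions. Choose one with four distinct entry states $q_{ij}$ and one halting state $\qout$, with the following behavior. Started at $q_{ij}$ with $n$ in its first register and anything in the others, it halts with $\psi_{ij}(n)$ in the first register and zero in the others.

Assign distinct primes to the registers, with $2$ for the first. A nonzero integer $N$ encodes register contents through the exponents of these primes. An increment at a state $q$, on the register with prime $p$, becomes $(q,k)\mapsto(q',pk)$. A branching instruction becomes
\[
(q,pk)\mapsto(q',k),\qquad (q,pk+\beta)\mapsto(q'',pk+\beta)\quad(0<\beta<p).
\]
Use these as affine edges with $\epsilon=0$.

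Each machine configuration $(q,(N,0,n))$ has exactly one successor, except that those at $\qout$ have none. Hence the machine configurations whose forward orbit reaches a given configuration at $\qout$ form a set closed under edges in both directions. So a machine configuration is connected to a configuration at $\qout$ exactly when its orbit reaches it. The edges preserve whether $N=0$. Machine configurations with $z_2\ne0$ meet no affine edge.

Now add states $\qin$ and $\qloop$ with three edges:
\begin{itemize}
\item an addition of $(1,0,0)$ from $\qin$ to $\qloop$;
\item the affine edge joining $(\qloop,(k,0,n))$ to $(\qloop,(4k,0,n-1))$;
\item a test of counter 3 from $\qloop$ to $\qout$.
\end{itemize}
They connect $(\qin,(0,0,n))$ to $(\qout,(4^n,0,0))$, which gives (b). They create no new connection between machine configurations. Indeed, configurations at $\qin$ are leaves. The edge at $\qloop$ preserves $z_2$ and $4^{z_3}z_1$, and these determine $z$ when $z_3=0$.

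For (a), note that $(q_{ij},(2^n,0,0))$ is connected to $(\qout,(2^{\psi_{ij}(n)},0,0))$. Thus every solution gives an admissible function. Conversely, let $a$ be admissible, and let $\nu(N)$ be the exponent of $2$ in $N\ne0$. Put $g=a(\nu(N))$ on the component of $(\qout,(N,0,n))$ for $N\ne0$, and $g=1$ on all other components. This is well defined because each component contains at most one configuration at $\qout$. If $z=(N,0,n)$ with $N\ne0$, then $g(q_{ij},z)=a(\psi_{ij}(\nu(N)))$. For all other $z$, the four values are $1$. So $g$ is a solution.

Finally, subdivide each edge by a new state, making the second half an addition of zero. This gives (c) and proves the claim.

\step{Step 3: The board and the data.}
The slots are $K=\{0,1,2,3,\bar0,\bar1,\bar2,\bar3\}$. Each counter will be stored twice, in the times at slots $i$ and $\bar i$. Step 5 uses this redundancy. The pieces are as follows.
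\begin{itemize}
\item Each non-array state $q$ has its own set $W_q$ of eight pieces, one for each slot.
\item There are sixteen further one-slot pieces, divided into sets $L_1,L_2,R_1,R_2$. Each $L_i$ covers $0,1,2,3$, and each $R_j$ covers $\bar0,\bar1,\bar2,\bar3$. Put $W_{q_{ij}}=L_i\cup R_j$ and $\Sigma=L_1\cup L_2\cup R_1\cup R_2$.
\item Each edge $e$ has a piece $\kappa_e$ covering $\bar0$. If $e$ tests counter $i$, it also has a piece $\omega_e$ covering both $0$ and $i$.
\end{itemize}

Each piece in slot $\bar0$ has a \emph{scope}. The scope is $W_q$ for the piece of a non-array state $q$, and $\Sigma$ for a piece of $\Sigma$. For $\kappa_e$, where $e$ goes from $q$ to $q'$, it is $W_q\cup W_{q'}$ together with $\omega_e$ if that piece exists. A piece in slot $\bar0$ conflicts with every piece in the other slots that is outside its scope. The pieces $\kappa_e$ conflict with each other. There are no other conflicts between pieces.

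For an edge $e$ from $q$ to $q'$, the words $W_q$ and $W_{q'}$ are disjoint by (c). We pass from the first to the second by a \emph{chain} of replacements:
\begin{enumerate}
\item Replace the piece in slot $\bar0$ by $\kappa_e$.
\item If $e$ tests counter $i$, replace the two pieces in slots $0$ and $i$ by $\omega_e$. Then replace $\omega_e$ by the corresponding two pieces of $W_{q'}$.
\item Replace the remaining pieces of $W_q$ by those of $W_{q'}$, one slot at a time.
\item Replace $\kappa_e$ by the piece of $W_{q'}$ in slot $\bar0$.
\end{enumerate}
An interior word of this chain contains $\kappa_e$. It occurs once in this chain and in no other chain. Call a word \emph{active} if it is some $W_q$ or lies on a chain, and \emph{idle} otherwise.

For each replacement $W\to W'$, add a link between $U=W\setminus W'$ and $U'=W'\setminus W$. Each of its switches conflicts with all other switches and with all pieces outside $W\cup W'$. The set $W\cup W'$ is independent. So we have a board, and the only move of such a switch $\tau$ is $\{\tau\}\cup W\cup W'$.

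The only set of kind (4) in Lemma \ref{lem:board} is $\Sigma$. To see this, note that such a set has at least two pieces in each of the slots $\bar0$ and $\bar1$. None of its pieces in slot $\bar0$ belongs to a non-array state, since that scope allows only one piece in slot $\bar1$. At most one is a $\kappa_e$. Hence one belongs to $\Sigma$, and all pieces in the other slots then lie in $\Sigma$. By (c), the scope of any $\kappa_e$ contains at most one piece of $\Sigma$ in slot $\bar1$. So no $\kappa_e$ occurs, and the set is $\Sigma$.

The active words contained in $\Sigma$ are the four words $W_{q_{ij}}$. Thus $\Sigma$ has the two splits
\begin{equation}\label{eq:sigma}
W_{q_{11}}\sqcup W_{q_{22}}=W_{q_{12}}\sqcup W_{q_{21}},
\end{equation}
and each of its other splits consists of two idle words.

We now introduce times. Write a timed word as $(W,t)$, where $t\in\Z^K$ gives the time of the piece covering each slot. Say that $(W_q,t)$ \emph{represents} $(q,z)$ if $t_{\bar i}=t_i$ for $0\le i\le3$ and $z_i=t_i-t_0$ for $1\le i\le3$. Each configuration has exactly one representative up to time shifts.

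Give each replacement a displacement $\Delta\in\Z^K$. If the edge adds $\delta$ and the replaced slot is $i$ or $\bar i$, with $i\in\{1,2,3\}$, then $\Delta$ equals $\delta_i$ in the replaced slot and zero elsewhere. In all other cases $\Delta=0$. For a replacement $W\to W'$, call $(W,t)$ and $(W',t+\Delta)$ \emph{consecutive} if $t$ is constant on the replaced slots.

Starting from a representative of $(q,z)$, the chain of an addition can always be traversed by consecutive words, and it ends at a representative of $(q',z+\delta)$. The chain of a test of counter $i$ can be traversed exactly when $z_i=0$, and it then ends at a representative of $(q',z)$.

The data set $D$ contains both probes of every switch, with the value $\pm1$ for $P_\tau^\pm$. In these observations, $\tau$ and the pieces of $U$ have time $0$, and the pieces of $U'$ have the times given by $\Delta$. It also contains representatives of $(\qout,(2^v,0,0))$ for $v=\top$ and $v=\bot$, with values $2$ and $-2$. The observation $o_m$ assigns the value $2$ to such a representative for $v=y_m$. Finally, $C$ is the coalition corresponding to the pieces of $W_{\qin}$ in slots $3$ and $\bar3$, and $B$ corresponds to its other six pieces. Then $B^{(0)}\sqcup C^{(n)}$ represents $(\qin,(0,0,n))$.

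\step{Step 4: From a rule to a solution.}
Let $f$ be as in part (1). Take two consecutive timed words, and let $\theta$ be the time of the replaced pieces in the first. Place either switch of their link at time $\theta$. Then \eqref{eq:move} holds with shifts of the observed probes. By stationarity and Lemma \ref{lem:num}(1), applied to both switches, the two words have the same value of $\sigma_f$.

Let $g(q,z)$ be the value of $\sigma_f$ on a representative of $(q,z)$. By the above, $g$ is constant on components. Applying Lemma \ref{lem:num}(1) to \eqref{eq:sigma}, with the same time vector on all four words, shows that $g$ is a solution. The observed words give $a(\top)=a(y_m)=1$ and $a(\bot)=-1$. By (a), (b) and \eqref{eq:class}, we have $\pi(f)\in\mathcal E_m$.

\step{Step 5: Removing the unintended timings.}
A rule must also be defined on words and probes with arbitrary times. We isolate the intended timings as the zeros of an additive function. Define $\Lambda:\Z^K\to\Z^4$ by $\Lambda t=(t_i-t_{\bar i})_{0\le i\le3}$.

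For a timed balanced set $S$, let $t_k(S)$ be the sum of the times of its pieces covering $k$, minus the time of its switch $\tau$ if there is one with $k\in K_\tau$. The vector $t(S)$ is additive. A time shift changes all its coordinates equally, because $S$ is balanced. Thus $\Lambda t(S)$ is stationary.

Define an offset $b(S)\in\Z^4$, independent of the times, as follows.
\begin{itemize}
\item For the words $W_q$, for idle words and for $\Sigma$, let $b=0$.
\item For an interior word of a chain, let $b$ be the sum of $\Lambda\Delta$ over the preceding replacements.
\item For a switch $\tau$ of a replacement $W\to W'$, let $b(\{\tau\}\cup U)=0$ and $b(\{\tau\}\cup U')=\Lambda\Delta$. Give its move the offset $b(W')$.
\end{itemize}
The total displacement of a chain is the same in slots $i$ and $\bar i$, so it lies in the kernel of $\Lambda$. Hence $b(W')=b(W)+\Lambda\Delta$ for every replacement, including the last of each chain. This shows that $b$ adds in both splits of a move. It also adds in the splits of $\Sigma$, where all offsets vanish. Therefore
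\[
\ell(S)=\Lambda t(S)-b(S)
\]
is additive and stationary on the balanced sets. Its zero family $\mathcal Z$ has the following properties.
\begin{enumerate}
\item[(i)] A timed word $(W_q,t)$ is in $\mathcal Z$ exactly when it represents a configuration. Consecutive words have the same value of $\ell$.
\item[(ii)] The probes in $\mathcal Z$ are exactly the shifts of the observed probes. Indeed, for a probe $S$ both $t(S)$ and $\Delta$ are supported on $K_\tau$. This set never contains both $i$ and $\bar i$, so $\Lambda$ is injective on such vectors.
\item[(iii)] If both splits of a timed move lie in $\mathcal Z$, then its two words are consecutive. This follows from (ii), since the two probes share the time of the switch.
\item[(iv)] If both splits \eqref{eq:sigma} of a timed copy of $\Sigma$ lie in $\mathcal Z$, then the four words represent $(q_{ij},z)$ for one common $z$. Indeed, the times of $L_i$ must agree with those of $R_j$ for all $i,j$.
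\end{enumerate}

\step{Step 6: From a solution to a rule.}
Given an element of $\mathcal E_m$, choose a corresponding $a$ by \eqref{eq:class}, and then a solution $g$ by (a).

We assign a sign $s$ to each active word in $\mathcal Z$. A representative of a configuration gets the value of $g$. For each replacement, being consecutive is a partial bijection between timed words. So a timed interior word lies on a unique maximal path of consecutive words along its chain. If this path reaches an end of the chain, that end represents a configuration by (i), and we give the word its sign. If the path reaches both ends, the two configurations are joined by an edge and their signs agree. If it reaches neither end, we put $s=1$. The function $s$ is stationary and agrees on consecutive words.

Define $h$ on the probes and words in $\mathcal Z$ as follows.
\begin{itemize}
\item Put $h(P_\tau^\pm)=\pm1$.
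\item On a representative of $(q_{ij},z)$, let $h$ be the number $\tilde s_{ij}$ of Lemma \ref{lem:num}(3) for the array $(g(q_{ij},z))$. On all other active words put $h=2s$.
\item Fix one piece of $\Sigma$. On an idle word put $h=4$ if it contains this piece, and $h=-4$ otherwise.
\end{itemize}
These sets have no splits. By Lemma \ref{lem:board} and Step 3, two kinds of sets remain.

\textbf{Case 1: a move.} If both splits lie in $\mathcal Z$, the two words have a common sign $s$ by (iii). Put $h=\frac32s$, which satisfies both splits by Lemma \ref{lem:num}(2). If exactly one split lies in $\mathcal Z$, take the midpoint of the values of its parts. If neither does, put $h=0$.

\textbf{Case 2: a timed copy of $\Sigma$.} If both splits \eqref{eq:sigma} lie in $\mathcal Z$, then by (iv) and Lemma \ref{lem:num}(3), one of the values $2,-2$ satisfies both. Take $2$ if it does, and $-2$ otherwise. If exactly one of these splits lies in $\mathcal Z$, take the midpoint of the values of its parts. If neither does, put $h=0$. In every case $|h|\le3$. Any other split in $\mathcal Z$ has parts with values $4$ and $-4$, so it is satisfied too.

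Thus $h$ is bounded, stationary and strict on $\mathcal Z$. By Lemma \ref{lem:tie} it extends to all balanced sets. By Lemma \ref{lem:board} it then extends to a stationary rule $f$ satisfying strict weighted averaging. This rule fits $D_m$, and (b) gives $f(B^{(0)}\sqcup C^{(n)})=2a(2n)$. This proves part (2). \qed

\subsection{Proofs of Corollaries \ref{cor:exact}--\ref{cor:noncomp}}\label{app:cor}

Fix a real-valued timed data set and an axiom. Let $Y$ consist of $0$ and the observed values. A rule induces a complete preorder on the countable set formed by $Y$ and the timed coalitions. Being a complete preorder, ordering $Y$ correctly, stationarity, the axiom and fitting the data amount to a computable list of conditions, each involving finitely many comparisons.

Conversely, every preorder satisfying these conditions comes from a rule. Indeed, a countable linear order embeds in any open interval, so we can place its classes between and beyond the points of $Y$.

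By propositional compactness, a sequence fails to be the delay pattern of a fitting rule exactly when one of its prefixes contradicts finitely many of the conditions. Such prefixes can be enumerated, so the set of patterns is effectively closed. Together with Theorem \ref{thm:main}, this proves Corollary \ref{cor:exact}.

The same argument shows that the inconsistent data sets can be enumerated. Given a Turing machine, let $m$ be a program that enumerates the empty string if the machine halts, and nothing otherwise. By Theorem \ref{thm:main}, $D_m$ is consistent exactly when the machine does not halt. This proves Corollary \ref{cor:undec}.

There are disjoint computably enumerable sets $E_+,E_-\subseteq\N$ such that no decidable set contains $E_+$ and avoids $E_-$ (Kleene, 1952). The sequences equal to $1$ on $E_+$ and to $-1$ on $E_-$ form a nonempty effectively closed set $\mathcal E_m$. Choose a strictly increasing $\varphi:\R\to(0,1)$ that is rational at $\pm1,\pm2$ and satisfies $\varphi(-1)<\varepsilon$ and $\varphi(1)>1-\varepsilon$. Apply $\varphi$ to the values in $D_m$. Theorem \ref{thm:main}(2) then gives Corollary \ref{cor:noncomp}(1).

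Suppose a computable stationary weighted averaging rule $p$ is within $1/2-\varepsilon$ of every observation. For some rational $\eta>0$, both $p-\frac12-\eta$ and $p-\frac12+\eta$ have the signs of $D_m$. By Theorem \ref{thm:main}(1), the number $p(B^{(0)}\sqcup C^{(n)})$ exceeds $\frac12+\eta$ for $n\in E_+$ and is at most $\frac12-\eta$ for $n\in E_-$. Computing it to within $\eta/2$ and comparing with $\frac12$ gives a decidable separating set, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:static}}

For membership in NEXP, guess a preorder as in Section \ref{app:cor} and check its exponentially many conditions.

For hardness we use dependency quantified Boolean formulas. The input is a Boolean formula $\phi(x_1,\dots,x_n,y_1,\dots,y_m)$, with $n\ge1$, and sets $I_1,\dots,I_m\subseteq\{1,\dots,n\}$. The question is whether each $y_j$ can be chosen as a function of $(x_k)_{k\in I_j}$ so that $\phi$ is always true. This problem is NEXP-complete (Peterson and Reif, 1979; see Chen et al., 2022, Theorem 2).

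\step{Step 1: Arrays.}
Write $\phi$ with $\neg$ and $\wedge$. Call $\top$, $\bot$, the variables and the compound subformulas \emph{predicates}. Give each predicate $p$ a set $I_p$, equal to $\emptyset$ for the constants, $\{k\}$ for $x_k$, $I_j$ for $y_j$, and $\{1,\dots,n\}$ otherwise. List the arrays \eqref{eq:gates} for the compound subformulas and for the assertion of $\phi$. Denote the entries of a listed array $\alpha$ by $p^\alpha_{ij}$.

The answer is yes exactly when there are functions $g_p:\{0,1\}^n\to\{\pm1\}$ such that:
\begin{enumerate}
\item[(A)] $g_p$ depends only on the coordinates in $I_p$;
\item[(B)] no listed array alternates at any point $\xi$;
\item[(C)] $g_\top$, $g_\bot$ and each $g_{x_k}$ have their intended values at $(0,\dots,0)$ and $(1,\dots,1)$.
\end{enumerate}

\step{Step 2: The board.}
The slots are a row slot, a column slot, and $1,\dots,n$. Each piece covers one slot. The row pieces are the predicates and two pieces $\alpha_1,\alpha_2$ for each listed array $\alpha$. The column pieces are $\gamma_1,\gamma_2$. Slot $k$ has the five pieces $0_k,0'_k,1_k,1'_k,*_k$. The conflicts between pieces are as follows.
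\begin{itemize}
\item Each of $0_k,0'_k$ conflicts with each of $1_k,1'_k$.
\item A predicate $p$ conflicts with the other predicates, with all primed pieces, and with $*_k$ for $k\in I_p$.
\item A piece $\alpha_i$ conflicts with all $*_k$ and with the row pieces $\beta_1,\beta_2$ of every other array $\beta$.
\end{itemize}
Add the following links. Their switches have the conflicts required of a board and those stated here.
\begin{enumerate}
\item[(L1)] Links from $b_k$ to $b'_k$ and from $b_k$ to $*_k$, for $b\in\{0,1\}$ and all $k$.
\item[(L2)] A link between $\gamma_1$ and $\gamma_2$, whose switches conflict with all $\alpha_i$.
\item[(L3)] For each $\alpha,i,j$, a link between $\alpha_i$ and $p^\alpha_{ij}$, whose switches conflict with $\gamma_{3-j}$.
\end{enumerate}

The \emph{point} of a word is obtained from slots $1,\dots,n$ by dropping primes and reading $*$ as $0$. Its \emph{predicate} is $p$ if its row piece is $p$, and is $p^\alpha_{ij}$ if it contains $\alpha_i$ and $\gamma_j$. Let $W_{p,\xi}$ be the word with row piece $p$, column piece $\gamma_1$ and point $\xi$, without primes or stars.

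A set of kind (4) in Lemma \ref{lem:board} has degree two, because there are only two column pieces. Its row pieces cannot be a predicate and an $\alpha_i$, since slot 1 would then allow only the conflicting pieces $0_1$ and $1_1$. So its row pieces are $\alpha_1,\alpha_2$ for some $\alpha$, and each slot $k$ holds a pair $b_k,b'_k$. Thus there is one such set $\Sigma_{\alpha,\xi}$ for each $\alpha$ and $\xi$. Each of its splits consists of two words with point $\xi$. Their row and column indices are either $(1,1),(2,2)$ or $(1,2),(2,1)$, and both possibilities occur.

The data assign $\pm1$ to $P_\tau^\pm$. For each pair $(p,\xi)$ in (C), they assign twice the intended sign to $W_{p,\xi}$. The board and the data are constructed in polynomial time.

\step{Step 3: From a rule to the functions.}
Suppose a weighted averaging rule $f$ fits the data. By Lemma \ref{lem:num}(1), the two words of a move have the same value of $\sigma_f$. Put $g_p(\xi)=\sigma_f(W_{p,\xi})$. Then (C) holds. For $k\notin I_p$, the moves from $0_k$ through $*_k$ to $1_k$ give (A).

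Take a word containing $\alpha_i$ and $\gamma_j$, with point $\xi$. Remove its primes by (L1), change its row piece by (L3), and, if $j=2$, change its column piece by (L2). This shows that its sign is $g_{p^\alpha_{ij}}(\xi)$. Lemma \ref{lem:num}(1), applied to $\Sigma_{\alpha,\xi}$, now gives (B).

\step{Step 4: From the functions to a rule.}
Suppose (A)--(C) hold. Give a word with predicate $p$ and point $\xi$ the sign $s=g_p(\xi)$. The conflicts in (L2) and (L3) ensure that every move preserves the predicate. A move changes the point only when it exchanges $1_k$ and $*_k$. In that case the row piece is a predicate $p$ with $k\notin I_p$. Hence every move preserves $s$.

Put $h(P_\tau^\pm)=\pm1$, and put $h=2s$ on words whose row piece is a predicate. On a word containing $\alpha_i$ and $\gamma_j$ with point $\xi$, use the number $\tilde s_{ij}$ of Lemma \ref{lem:num}(3) for the array $\alpha$ at $\xi$. Put $h=\frac32s$ on moves. On $\Sigma_{\alpha,\xi}$ use a value $\pm2$ supplied by Lemma \ref{lem:num}(3). Then $h$ is strict and $|h|\le3$. By Lemma \ref{lem:board}, it extends to a rule that satisfies strict weighted averaging and fits the data.

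Finally, no balanced set corresponds to a single signal. The values of this extension on single signals therefore come from \eqref{eq:ext}, starting with $M=3$. They do not depend on the functions $g_p$ and can be computed in polynomial time. We may add them to the data without affecting either direction of the reduction. \qed

\subsection{Proof of Proposition \ref{prop:rich}}

Any rule fitting the data is rich, so a rule witnessing consistency has the form \eqref{eq:rep}. The timed formula is stated in the source for values in a probability simplex. It applies here because the range lies in the convex hull of the finitely many individual outputs, which an injective affine map carries into a simplex. Conversely, every rule of the form \eqref{eq:rep} satisfies the axioms.

Put $u(x)=w(x)f(x)$ and scale the weights so that $w\ge1$. Timed data are consistent exactly when the system
\[
\sum_{x\in A}q^{T(x)}\big(u(x)-w(x)y\big)=0\quad\text{for all }((A,T),y)\in D,\qquad w\ge1,\quad q>0,
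\]
has a real solution. For untimed data, take $q=1$. The system is then a linear program and can be solved in polynomial time. For timed data, shift each observation so that its times are nonnegative. The system is then polynomial with rational coefficients. By Tarski (1951), its solvability is decidable, and a solvable system has a solution in real algebraic numbers. Such a solution defines a computable rule. \qed

\end{document}
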